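# DP-SIFT: Robust Low-Rank Learning at the Optimal Cost of Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private estimation of a rank-$r$ coefficient matrix of size $p\times m$ from $n$ records, a fraction $\eta$ of which have arbitrary responses. For general smooth losses, we give a polynomial-time estimator whose squared error is, up to logarithms and the noise variance,
$$\frac{r(p+m)}{n}+\Big(\frac{r(p+m)}{n\epsilon}\Big)^2+r\eta\min(1,m\eta).$$
The first two terms are minimax optimal. Compared with the guarantee for DP-RoLL, the privacy term is smaller by a factor $n\min(p,m)/r$ and the contamination term by a factor of at least $m/r$. For linear regression with known noise covariance, the last term improves to $r\eta^2$. We also show that the minimax contamination term is $\eta^2$, and attain it with an exponential-time private estimator.

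## 1 Introduction

Records with many responses, such as panels of clinical measurements or sets of labels, are often both confidential and partly corrupted. Given predictors $x_i\in\mathbb R^p$, responses $y_i$ and a loss $l$, a low-rank fit targets
$$\min_{B\in\mathbb R^{p\times m}}\ \sum_{i=1}^n l(B^\top x_i;y_i)\quad\text{s.t.}\quad \operatorname{rank}(B)\le r. \tag{1}$$
We ask how accurately the underlying matrix $B^*$ can be estimated under $(\epsilon,\delta)$-differential privacy (DP) when $\eta n$ responses are arbitrary.

The recent DP-RoLL method (Anonymous, 2026) treats this problem by noisy projected gradient descent with a row-sparse mean shift. Its analysis requires that no per-record gradient be clipped. For isotropic predictors and noise of scale $\sigma$, this forces a clipping radius of order $\sigma\sqrt{pm}$. Up to logarithms, its main theorem (Theorem 3 and equation 15 there) then bounds the squared Frobenius error by
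$$\sigma^2\Big\{\frac{r(p+m)}n+\frac{pm\cdot r(p+m)}{n\epsilon^2}+m\eta\Big\}. \tag{2}$$

The power of $n$ in the middle term reflects the analysis, but the factor $pm$ comes from privatizing the full gradient. Removing it requires finding the few response directions that matter. Outliers can create false directions and hide true ones, so they should be removed first. However, until the true directions are known, misfit of the current estimate makes clean records look like outliers. We resolve this circularity with a private spectral filter that either neutralizes the outliers or reveals a direction of misfit.

Our *contributions* are as follows. 1) We develop DP-SIFT (subspace identification by filtering), a polynomial-time algorithm that is private on every input. 2) We prove an error bound with optimal statistical and privacy terms and a contamination term that is bounded independently of $m$, up to logarithms. The bound accounts for clipping, tolerates a constant fraction of outliers, and needs no singular value gap, warm start or knowledge of $\eta$. 3) We determine the minimax rate up to logarithms.

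**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $a\wedge b=\min(a,b)$. The matrix $X$ has rows $x_i^\top$, and $X_S$ keeps the rows in $S$. For a scalar or vector $z$, $\operatorname{clip}(z;\rho)=z/\max(1,\|z\|/\rho)$. The map $\mathcal S_t$ soft-thresholds singular values at $t$. Constants hidden in $\lesssim$ depend only on the curvature parameter $\mu$ of Section 4.2.

## 2 Related Work

**Robust Low-Rank Multivariate Learning.** She & Chen (2017) combined a rank constraint with a sparse mean shift. For squared loss and without privacy, Hu et al. (2026) obtain the contamination term $\eta^2(m+\log n)^2$ when $\eta\lesssim1/\log n$. Gao (2020) attains $\eta^2$ in Gaussian models, even with corrupted predictors, by maximizing regression depth. No efficient algorithm is known for that estimator.

**Private Learning with Low-Dimensional Structure.** Zha (2024) studies trace regression, with bounds that depend on the smallest nonzero singular value. The noisy power method (Hardt & Price, 2014) and related iterations now yield gap-free private PCA (Ene & Nguyen, 2026; Gu et al., 2026). Those two works treat uncontaminated independent samples, where clipping can be kept inactive. Under contamination it is active, and we analyze the resulting nonlinear iteration.

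**Robust Learning under Differential Privacy.** Efficient estimators exist for means (Liu et al., 2021; Hopkins et al., 2023) and for scalar-response regression (Liu et al., 2023; Anderson et al., 2025). They do not exploit low rank. General conversions of robust estimators into private ones (Liu et al., 2022; Asi et al., 2023) take exponential time, and Theorem 6(b) is in their spirit.

**Sources of Our Techniques.** Privately sampling Gaussians from the solution of a log-determinant program is due to Eliáš et al. (2020), and was developed further by Eliáš et al. (2026), in both cases for graph release. Our program adds the Huber-type weights of robust scatter estimation (Maronna, 1976). Sketched quadratic outlier scores appear in Dong et al. (2019), and robust gradient estimation in Prasad et al. (2020). The two-trajectory argument in Lemma B.3 follows the saddle-point analysis of Jin et al. (2017). The lower bound uses the score attack of Cai et al. (2023) and a two-point argument as in Chen et al. (2018).

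Appendix A compares the rates.

## 3 DP-SIFT Framework

The public inputs are $\epsilon\in(0,1]$, $\delta\in(0,1)$, a rank bound $r\le p\wedge m$, a noise scale $\sigma$, a curvature $\mu\in(0,1]$, a radius $R_0\ge\sigma$, and a matrix $0\preceq\Gamma\preceq\sigma^2I_m$. The default is $\Gamma=\sigma^2I_m$. With $A_0$ a large constant depending only on $\mu$, set
$$L=\Big\lceil A_0\log\frac{nR_0}{\sigma\delta}\Big\rceil,\qquad d=p+m+L,\qquad c=\frac\mu{108},\qquad K=\Big\lceil\frac{rL^4}{c^2}\Big\rceil,\qquad b=8\sqrt d .$$
Define $\eta_0\in(0,1)$ by $\eta_0\log(e/\eta_0)=c^2/200$.

Replace each $x_i$ by $\operatorname{clip}(x_i;\sqrt d)$ and start from $B^{(0)}=0$. Let $R_t=(1-\mu^2/4)^tR_0$, and let $T$ be the first $t$ with
$$R_t<R_{\min}:=\sigma KLd/(n\epsilon).$$
Stage $t<T$ uses $B=B^{(t)}$, $R=R_t$, the residuals $g_i=g_i(B)=\nabla l(B^\top x_i;y_i)\in\mathbb R^m$, and the scales
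$$\phi=R/\sqrt K,\qquad \theta=L^2\phi,\qquad s=\sigma+\phi,\qquad \lambda=128Ls\phi,\qquad \tau=ms/\phi .$$

**Subspace search.** We maintain the orthogonal projector $Q$ onto the response directions not yet selected. If $K>m$, set $Q=0$. Otherwise start from $Q=I_m$ and perform $K$ rounds of the following steps, stopping early if $Q=0$.

*Step 1 (filter).* Let $f(t)=t$ for $t\le\tau$ and $f(t)=\tau+\tau\log(t/\tau)$ for $t>\tau$. Over positive definite operators on $\operatorname{range}(Q)$, compute
$$W=\arg\max_W\Big\{\log\det W-\langle\Gamma+\lambda I,W\rangle+\frac1n\sum_{i=1}^n f(g_i^\top Wg_i)\Big\}. \tag{3}$$
The determinant is taken on $\operatorname{range}(Q)$, and $W$ is zero on its complement. Draw $w_1,\dots,w_L$ independently from $\mathcal N(0,W)$, put $\widehat W=L^{-1}\sum_jw_jw_j^\top$, and define
$$z_i=Qg_i\cdot\mathbb I\big\{\|g_i\|^2\le4Ls^2m,\ \ g_i^\top\widehat Wg_i\le\tau/2\big\}. \tag{4}$$

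*Step 2 (clipped power iteration).* Let $\xi_j\in\mathbb R^p$ and $\xi_j'\in\mathbb R^m$ be independent standard Gaussian vectors. Set $v_0=Q\xi_0'$ and, for $j=1,\dots,L$,
$$\begin{aligned}
u_j&=\frac1{n\theta}\sum_i x_i\operatorname{clip}(z_i^\top v_{j-1};2\sqrt L\,sb)+\xi_j,\\
v_j&=\frac1{n\theta}\sum_i z_i\operatorname{clip}(x_i^\top u_j;2\sqrt L\,b)+Q\xi_j'.
\end{aligned} \tag{5}$$

*Step 3 (deflation).* Remove the span of $w_1,\dots,w_L,v_0,\dots,v_L$ from $\operatorname{range}(Q)$.

**Update.** After the search, $P=I-Q$ has rank at most $3KL$. With $\rho=4\sigma L\sqrt K+R/\sqrt{\eta_0}$ and a standard Gaussian matrix $\Xi$, compute
$$\widehat G=\frac1n\sum_ix_i\operatorname{clip}(Pg_i;\rho)^\top+\frac\theta{\sqrt d}\,\Xi,\qquad B^+=\mathcal S_{12\mu\theta}(B-\mu\widehat G). \tag{6}$$
Set $B^{(t+1)}=B^+$ if $\|B^+-B\|_F\le2R$, and $B^{(t+1)}=B$ otherwise. The output $\widehat B$ is a best rank-$r$ approximation of $B^{(T)}$.

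**Remark 1 (A global filter with a local decision rule).** *The matrix $W$ depends on all records and is never released. Once its $L$ Gaussian samples are public, rule (4) examines each record separately. Later queries therefore have the sensitivity of ordinary clipped averages.*

## 4 Theoretical Analysis

We establish privacy, then the error bound, then the minimax rate. Sections 4.1 and 4.2 assume that the public parameters satisfy
$$n\ge L^4\sqrt r\,d/\epsilon. \tag{7}$$
This holds whenever the privacy term in (8) below is at most $\sigma^2$.

### 4.1 Differential Privacy Guarantees

Two datasets are adjacent if they differ in one record $(x_i,y_i)$.

**Theorem 2.** *DP-SIFT is $(\epsilon,\delta)$-DP on arbitrary datasets. Counting gradient evaluations and Gaussian draws as unit operations, it runs in time polynomial in $n,p,m$ and $L$.*

### 4.2 Non-asymptotic Error Analysis

Let $\operatorname{rank}(B^*)\le r$ and $\|B^*\|_F\le R_0$. The design is fixed. A set $\mathcal O$ of $\eta n$ rows has arbitrary responses, and the other rows are called *clean*. We rescale the design and the loss so that the upper bounds below have constant one.

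**(C1) Design.** $\|X\|^2\le n$, and $\|X_S\|^2\le p+|S|\log(en/|S|)$ for every nonempty $S$.

**(C2) Loss.** Each $\nabla l(\cdot\,;y)$ is 1-Lipschitz. Whenever $\operatorname{rank}(B)\le650r/\mu^4$ and $\|B-B^*\|_F\le2R_0$,
$$\frac1n\sum_{i\notin\mathcal O}\big\langle g_i(B)-g_i(B^*),(B-B^*)^\top x_i\big\rangle\ge\mu\|B-B^*\|_F^2 .$$

**(C3) Noise.** There is a random matrix $E$ with rows $e_i^\top$ such that $g_i(B^*)=-e_i$ for clean $i$. The vector $\operatorname{vec}(E)$ is centered and sub-Gaussian with scale at most $\sigma/C_0$, where $C_0$ is a large universal constant. The set $\mathcal O$ and its responses may depend on $E$.

Condition (C3) is the effective-noise assumption of DP-RoLL, and it contains the mean-shift model used there. Conditions (C1) and (C2) replace that paper's joint regularity condition and its assumption of inactive clipping. They hold with high probability for well-conditioned sub-Gaussian designs and smooth, strongly convex losses. They also hold for multi-label logistic loss when $R_0$ is bounded (Appendix B.4).

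To describe optional knowledge of the noise covariance, call $(\Gamma,\gamma)$, with $\gamma\in[0,1]$, *admissible* if $E^\top E\preceq n\Gamma$ and
$$\frac1n\sum_{i\notin S}g_i(B)g_i(B)^\top\succeq\Gamma-\sigma^2\Big(\gamma+\frac{L|S|}n\Big)I\qquad\text{for all }B\text{ and all }S\supseteq\mathcal O .$$
The default pair $(\sigma^2I,1)$ is admissible with high probability under (C3) alone.

**Theorem 3.** *Assume (C1)–(C3), $\eta\le\eta_0$, and that $(\Gamma,\gamma)$ is admissible. Outside an event of probability $O(n^{-2})$,*
$$\|\widehat B-B^*\|_F^2\lesssim\sigma^2\Big\{\frac{rd}n+L^{10}\Big(\frac{rd}{n\epsilon}\Big)^2+L^8r\eta^2+L^5r\Big(\eta+\frac dn\Big)(\gamma\wedge m\eta)\Big\}. \tag{8}$$
*The algorithm uses neither $\eta$ nor $\gamma$.*

Taking $\gamma=1$ gives the rate in the abstract.

**Corollary 4.** *Suppose also that $l(z;y)=\|z-y\|^2/2$ and that the rows of $E$ are i.i.d. with known covariance $\Gamma_0$. Take $\Gamma=\Gamma_0+\frac14\sigma^2\sqrt{d/n}\,I$. With probability $1-O(n^{-2})$,*
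$$\|\widehat B-B^*\|_F^2\lesssim\sigma^2\Big\{\frac{rd}n+L^{10}\Big(\frac{rd}{n\epsilon}\Big)^2+L^{10}r\eta^2\Big\}.$$

**Remark 5.** *Let $p=m$, fix $r$, and ignore logarithms. Bound (2) falls below $\sigma^2$ when $n\gtrsim p^3/\epsilon^2$ and $\eta\lesssim1/p$. Bound (8) does so when $n\gtrsim p/\epsilon$ and $\eta\lesssim1$. For $m=1$, (8) recovers up to logarithms the well-conditioned rate of Liu et al. (2023).*

### 4.3 Minimax Analysis

**Theorem 6.** *(a) Fix any $X$ with $\|X\|^2\le n$. Let $y_i\sim\mathcal N(B^{*\top}x_i,\sigma^2I)$ independently, and let an adversary inspect the data and replace at most $\eta n$ responses. If $\delta\le1/(8n)$, every $(\epsilon,\delta)$-DP estimator satisfies*
$$\sup\ \mathbb E\|\widehat B-B^*\|_F^2\gtrsim\sigma^2\Big[1\wedge\Big\{\frac{r(p+m)}n+\Big(\frac{r(p+m)}{n\epsilon}\Big)^2+\eta^2\Big\}\Big].$$
*The supremum is over adversaries and over $B^*$ with $\operatorname{rank}(B^*)\le r$ and $\|B^*\|_F\le\sigma$.*

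*(b) Assume (C1)–(C3), $\eta\le\mu\eta_0/16$ and $n\ge L^2rd/\epsilon$. An exponential-time $(\epsilon,0)$-DP estimator $\widetilde B$ satisfies, with probability $1-O(n^{-2})$,*
$$\|\widetilde B-B^*\|_F^2\lesssim\sigma^2\Big\{\frac{rd}n+L^4\Big(\frac{rd}{n\epsilon}\Big)^2+L^2\eta^2\Big\}.$$

Thus the statistical and privacy terms of (8) are optimal up to logarithms for every rank. Corollary 4 is optimal as a whole, up to logarithms, if $r$ is polylogarithmic or if $\eta\lesssim\sqrt{d/n}+\sqrt r\,d/(n\epsilon)$.

## 5 Conclusion

A constant fraction of corrupted responses can be tolerated in polynomial time while paying for privacy only through the $r(p+m)$ degrees of freedom of the model. One gap remains. Our efficient contamination term is $r\eta^2$ with known noise covariance and $r\eta(1\wedge m\eta)$ in general, whereas the minimax term is $\eta^2$. We do not know whether polynomial time suffices to close it. The accuracy guarantees also require uncorrupted predictors. Constants and logarithmic powers have not been optimized, and we report no experiments.

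## A Comparison with Representative Related Work

The table lists squared Frobenius error divided by $\sigma^2$, omitting logarithms.

| Work | Loss | Rate | DP | Polynomial time |
|---|---|---|---|---|
| Gao (2020) | Gaussian model | $rd/n+\eta^2$ | no | no |
| Hu et al. (2026) | squared | $rd/n+m^2\eta^2$ | no | yes |
| Liu et al. (2023) | squared, $m=1$ | $d/n+(d/n\epsilon)^2+\eta^2$ | yes | yes |
| DP-RoLL | general | $rd/n+pm\,rd/(n\epsilon^2)+m\eta$ | yes | yes |
| Theorem 3 | general | $rd/n+(rd/n\epsilon)^2+r\eta(1\wedge m\eta)$ | yes | yes |
| Corollary 4 | squared, known $\Gamma_0$ | $rd/n+(rd/n\epsilon)^2+r\eta^2$ | yes | yes |
| Theorem 6(b) | general | $rd/n+(rd/n\epsilon)^2+\eta^2$ | yes | no |

## B Technical Details

### B.1 Preliminaries

We use three facts about the Rényi divergence of order $\alpha>1$ between outputs on adjacent datasets (Mironov, 2017).

- For a Gaussian mechanism whose ratio of sensitivity to noise standard deviation is $\beta$, it is at most $\alpha\beta^2/2$.
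- Such bounds add under adaptive composition.
- A total bound $\epsilon'$ implies $(\epsilon'+\log(1/\delta)/(\alpha-1),\delta)$-DP.

By the choice of $A_0$, we may assume that $L$ exceeds any given constant depending on $\mu$. In particular $K\le2rL^4/c^2\le rL^5$. Condition (7) and $R_{\min}\ge\sigma/n$ then give
$$\frac dn\le\frac{\epsilon}{L^{3/2}\sqrt K},\qquad T\le1+\frac4{\mu^2}\log\frac{nR_0}\sigma\le L. \tag{B.1}$$
Under (C1), no $x_i$ is clipped, and
$$\|X_S\|^2\le p+L|S|\ \text{ for all }S,\qquad \|X_S\|\le\tfrac c{10}\sqrt n\ \text{ if }|S|\le\eta_0n. \tag{B.2}$$
Let $\mathbb U$ be the set of $p\times m$ matrices with rank at most $2r$ and unit Frobenius norm. By Lemma B.6, with probability $1-O(n^{-2})$ the following hold for all $S$ and all $U\in\mathbb U$:
$$\|E_S\|^2\le\sigma^2(m+L|S|),\qquad\|X^\top E\|\le\sigma\sqrt{nd},\qquad\|E\|^2\le n\sigma^2, \tag{B.3}$$
$$\sum_{i\in S}|x_i^\top Ue_i|\le\sigma(rd+L|S|). \tag{B.4}$$

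### B.2 Proof of Theorem 2

Take $\alpha=1+2\log(1/\delta)/\epsilon\le2L/(A_0\epsilon)$. At stage $t$ let $\beta_t=ds/(n\phi)$. By (B.1),
$$\frac\tau n\le\beta_t=\frac dn\Big(1+\frac{\sigma\sqrt K}{R_t}\Big)\le\frac\epsilon{L\sqrt K}\Big(\frac1{\sqrt L}+\frac{R_{\min}}{R_t}\Big).$$
In particular $\alpha\tau/n\le4/A_0\le1/6$.

Regard every $w_j$, $u_j$, $v_j$ and $\widehat G$ as released, and condition on the earlier releases. By Lemma B.5, each $w_j$ costs at most $4\alpha\beta_t^2$. In (5) and (6), the $i$-th summand depends only on record $i$. We have $\|x_i\|\le\sqrt d$, $\|z_i\|\le2s\sqrt{Lm}$ and $\rho\le4Ls\sqrt K$. The sensitivity-to-noise ratios of $u_j$, $v_j$ and $\widehat G$ are therefore at most
$$32L^{-3/2}\beta_t,\qquad64L^{-1}\beta_t,\qquad8\sqrt KL^{-1}\beta_t .$$
Stage $t$ thus costs at most $6\alpha KL\beta_t^2$. Since $T\le L$ and $\sum_{t<T}(R_{\min}/R_t)^2\le4/\mu^2$, the total is at most
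$$6\alpha KL\cdot\frac{2\epsilon^2}{L^2K}\Big(1+\frac4{\mu^2}\Big)\le\frac{120\epsilon}{A_0\mu^2}\le\frac\epsilon2 .$$
The conversion to DP adds $\epsilon/2$.

There are at most $Lm$ rounds in total. Each uses linear algebra and one concave program (3), which is solvable in polynomial time as explained after Lemma B.5. ∎

### B.3 Proof of Theorem 3

Fix data satisfying (B.3). The remaining probabilities refer only to the algorithm. Put $\zeta=d/n+L\eta$ and $\bar\gamma=\gamma\wedge m\eta$. Consider a stage at which $\Delta=B-B^*$ satisfies $\|\Delta\|_F\le R$, $\operatorname{rank}(B)\le650r/\mu^4$, and
$$\theta\ge8\sigma\sqrt{d/n},\qquad\phi\ge L\sigma\zeta,\qquad\phi^2\ge\sigma^2\zeta\bar\gamma. \tag{B.5}$$
Let $h_i=g_i+e_i$ for clean $i$, and $h_i=0$ on $\mathcal O$. Then $\|h_i\|\le\|\Delta^\top x_i\|$. Let $H$ have rows $h_i^\top$, and define
$$G=X^\top H/n,\qquad M=H^\top H/n,\qquad k=d+n\phi^2/s^2,\qquad\kappa=50\sqrt L\,\phi .$$
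Note that $\operatorname{tr}M\le R^2=K\phi^2$, $k\le2n$ and $L\kappa\le\theta/4$. Call a vector $v$ *useful* if $v^\top Mv>\phi^2\|v\|^2$.

**Lemma B.1 (Counting).** *Let $\Omega\succeq0$ and $a>0$ satisfy $\operatorname{tr}\Omega\le a$ and $\langle M,\Omega\rangle\le\phi^2a$. At most $k/L$ clean rows have $g_i^\top\Omega g_i\ge4Ls^2a$.*

*Proof.* If $S$ is the set of these rows, then
$$4Ls^2a|S|\le2a\|E_S\|^2+2n\phi^2a\le2a\{s^2(m+L|S|)+n\phi^2\}.$$
Rearranging gives $L|S|\le k$. ∎

The next two lemmas concern one round, conditionally on the past, so $K\le m$. Let $Z$ have rows $z_i^\top$, let $A=X^\top Z/n$, and let $S_0$ be the set of clean rows rejected by (4).

**Lemma B.2 (Filter).** *Outside an event of probability $2(n+2)e^{-L/12}$, either some $w_j$ is useful or all of the following hold.*

1. *$L|S_0|\le2k$.*
2. *$\|X_S^\top Z_S\|/n\le\kappa$ whenever $L|S\setminus\mathcal O|\le k$.*
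3. *$\|A-X_{S_0^c}^\top H_{S_0^c}Q/n\|\le\theta/4-\phi$.*

*Proof.* For fixed $\Omega\succeq0$, the variable $\langle\Omega,\widehat W\rangle$ equals $\langle\Omega,W\rangle$ times a convex combination of $\chi^2_L/L$ variables. Jensen's inequality and the Chernoff bound show that, with the stated probability,
$$\tfrac12\langle\Omega,W\rangle\le\langle\Omega,\widehat W\rangle\le2\langle\Omega,W\rangle\qquad\text{for }\Omega\in\{I,M,g_1g_1^\top,\dots,g_ng_n^\top\}.$$
Assume this, and that no $w_j$ is useful. Then $\langle M,\widehat W\rangle\le\phi^2\operatorname{tr}\widehat W$, and so $\langle M,W\rangle\le4\phi^2\operatorname{tr}W$.

Write $t_i=g_i^\top Wg_i$ and $\omega_i=f'(t_i)=1\wedge(\tau/t_i)$. Stationarity in (3) reads, on $\operatorname{range}(Q)$,
$$W^{-1}=Q\Big(\Gamma+\lambda I-\frac1n\sum_i\omega_ig_ig_i^\top\Big)Q. \tag{B.6}$$
Every retained row has $t_i\le\tau$, hence $\omega_i=1$. Therefore
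$$Z^\top Z/n\preceq Q(\Gamma+\lambda I)Q\preceq129Ls^2I. \tag{B.7}$$

*Claim 1.* By the triangle inequality and $E^\top E\preceq n\Gamma\preceq n\sigma^2I$,
$$\frac1n\sum_{i\notin\mathcal O}t_i\le\big(\langle\Gamma,W\rangle^{1/2}+\langle M,W\rangle^{1/2}\big)^2\le\langle\Gamma,W\rangle+4s\phi\operatorname{tr}W .$$
Take the inner product of (B.6) with $W$ and use $\omega_it_i=t_i\wedge\tau$. This gives $(\lambda-4s\phi)\operatorname{tr}W\le m+\eta\tau$. By (B.5), $\eta\tau=m\eta(1+\sigma/\phi)\le2m$. Hence
$$\operatorname{tr}\widehat W\le12m/\lambda\le\tau/(8Ls^2).$$
Apply Lemma B.1 with $(\Omega,a)=(\widehat W,\tau/(8Ls^2))$, and again with $(I,m)$. The second application is valid because $\operatorname{tr}M\le K\phi^2\le m\phi^2$. Each test in (4) therefore rejects at most $k/L$ clean rows.

*Claim 2.* We first treat outliers. Subtract from (B.7) the admissibility bound for $S=\mathcal O\cup S_0$, compressed by $Q$. This gives
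$$\|Z_{\mathcal O}\|^2/n\le\lambda+\sigma^2(\gamma+L\eta+2k/n)\le2\lambda+\sigma^2\gamma,$$
where we used $\sigma^2(L\eta+2k/n)\le2\sigma^2\zeta+2\phi^2\le\lambda$. If $m\eta<\gamma$, the norm test gives instead
$$\|Z_{\mathcal O}\|^2/n\le4Ls^2m\eta\le8L\sigma^2m\eta+8L\phi^2.$$
In both cases $\|Z_{\mathcal O}\|^2/n\le2\lambda+8L\sigma^2\bar\gamma$. Also $\|X_{\mathcal O}\|^2/n\le\zeta\wedge1$, and $(\zeta\wedge1)\lambda\le256L\phi^2$. With (B.5), we obtain
$$\|X_{\mathcal O}\|\|Z_{\mathcal O}\|/n\le\sqrt{520L}\,\phi .$$

Next let $S$ be clean with $L|S|\le k$, so that $\|X_S\|^2\le2k$. If $n\phi^2/s^2\ge d$, then $k\le2n\phi^2/s^2$, and (B.7) gives $\|X_S\|\|Z_S\|/n\le\sqrt{516L}\,\phi$. Otherwise $k\le2d$, and
$$\|Z_S\|\le\|E_S\|+\|X_S\|R\le2\sqrt d(\sigma+R).$$
Then $\|X_S\|\|Z_S\|/n\le4d(\sigma+R)/n\le8\phi$ by (B.1) and (B.5). Adding the clean and outlying parts proves the claim.

*Claim 3.* With $S=\mathcal O\cup S_0$, the matrix in question is
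$$\frac1n\big\{X_{\mathcal O}^\top Z_{\mathcal O}-X^\top EQ+X_S^\top E_SQ\big\}.$$
The last term contributes at most $\sigma(d+L|S|)/n\le3\sigma\zeta+2\phi\le5\phi$. The total norm is at most $\kappa+\theta/8+5\phi\le\theta/4-\phi$. ∎

**Lemma B.3 (Detection).** *Suppose Claims 1–3 hold and $\|A\|\ge2\theta$. Outside an event of probability $(2L+1)e^{-L/2}+4b\,4^{-L}$, some $v_j$ is useful.*

*Proof.* Consider the convex sets
$$\mathcal U=\{u:\|u\|\le b\},\qquad\mathcal V=\{v\in\operatorname{range}(Q):\|v\|\le b,\ v^\top Mv\le\phi^2b^2\}.$$
Write (5) as
$$u_j=\{Av_{j-1}+\mathcal E(v_{j-1})\}/\theta+\xi_j,\qquad v_j=\{A^\top u_j+\mathcal E'(u_j)\}/\theta+Q\xi_j'.$$
The clipping errors $\mathcal E$ and $\mathcal E'$ are continuous, piecewise affine, and zero at the origin. Their linear parts are $-X_S^\top Z_S/n$ and its transpose, where $S$ is the set of clipped rows.

At $v\in\mathcal V$, Lemma B.1 with $(vv^\top,b^2)$ gives $L|S\setminus\mathcal O|\le k$. At $u\in\mathcal U$, (B.2) gives $4L|S|\le p+L|S|$, so $L|S|\le k$. By Claim 2 and integration along segments, $\mathcal E$ is $\kappa$-Lipschitz on $\mathcal V$ and $\mathcal E'$ is $\kappa$-Lipschitz on $\mathcal U$.

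Call a trajectory *confined* if all $u_j\in\mathcal U$ and all $v_j\in\mathcal V$.

*Without a useful iterate, the trajectory is confined.* Except with probability $(2L+1)e^{-L/2}$, all noise vectors have norm at most $2\sqrt d=b/4$. By Claim 3 and $\|X\|^2\le n$, any $v\in\operatorname{range}(Q)$ that is not useful satisfies $\|Av\|\le\theta\|v\|/4$. If no $v_j$ is useful, then $v_0\in\mathcal V$. Given $v_{j-1}\in\mathcal V$, we get $\|u_j\|\le3b/4$, and then
$$\|v_j\|^2=\langle Av_j,u_j\rangle/\theta+\langle v_j,\mathcal E'(u_j)/\theta+Q\xi_j'\rangle\le\tfrac34b\|v_j\|.$$
Since $v_j$ is not useful, $v_j\in\mathcal V$.

*Confinement is unlikely.* Let $\bar v\in\operatorname{range}(Q)$ be a top right singular vector of $A$, and let $\Lambda=\|A\|/\theta\ge2$. Fix all the noise except the standard normal coordinate $\bar v^\top\xi'_0$. Suppose two values of this coordinate, at distance $a$, both give confined trajectories.

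Without $\mathcal E$ and $\mathcal E'$, their difference after $j$ half-steps would have norm $\Lambda^ja$. By induction using the Lipschitz bounds, the actual difference deviates from this linear evolution by at most $\{(\Lambda+\kappa/\theta)^j-\Lambda^j\}a$. Since $(1+\kappa/(2\theta))^{2L}\le e^{1/4}<3/2$, the final difference has norm at least $4^La/2$. It is also at most $2b$.

The confined values therefore lie in an interval of length $4b\,4^{-L}$, and this length bounds their probability. ∎

**Lemma B.4 (Gradient).** *With probability at least $1-n^{-3}$, we have $\widehat G=G+N_1+N_2$ with $\|N_1\|\le6\theta$ and $\|N_2\|_F\le cR$.*

*Proof.* Exclude the exceptional events of all rounds, and the event $\|\Xi\|>2\sqrt d$, which has probability at most $e^{-L/2}$. For large $A_0$, their total probability is at most $n^{-3}$.

*Unselected directions.* A round with a useful vector lowers $\operatorname{tr}(QM)$ by more than $\phi^2$. Since $\operatorname{tr}M\le K\phi^2$, either the final $Q$ is zero or some round has no useful vector. In such a round Claims 1–3 hold, and $\|A\|<2\theta$ by Lemma B.3. The range of $Q$ only shrinks afterwards, so the final $Q$ satisfies
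$$GQ=X_{S_0^c}^\top H_{S_0^c}Q/n+X_{S_0}^\top H_{S_0}Q/n,$$
where the first term has operator norm at most $3\theta$. Since $|S_0|\le4n/L\le\eta_0n$, the second has Frobenius norm at most $cR/10$ by (B.2).

*Noise.* Without clipping, the clean rows contribute $GP-X_{\mathcal O^c}^\top E_{\mathcal O^c}P/n$ to (6). The second term has operator norm at most $\sigma\sqrt{d/n}+\sigma\zeta\le\theta$. The privacy noise has operator norm at most $2\theta$.

*Clipping of clean rows.* Let
$$S_e=\{i:\|Pe_i\|>4\sigma L\sqrt K\},\qquad S_h=\{i:\|h_i\|>R/\sqrt{\eta_0}\}.$$
The clipping error of a clean row has norm at most $\|Pe_i\|\mathbb I\{i\in S_e\}+\|h_i\|\mathbb I\{i\in S_h\}$. Split it into two vectors with these respective norm bounds. Since $|S_h|\le\eta_0n$, the second part contributes at most $cR/10$ in Frobenius norm. For the first part,
$$16\sigma^2L^2K|S_e|\le\|E_{S_e}P\|_F^2\le3KL\sigma^2(m+L|S_e|).$$
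Thus $L|S_e|\le m$, and the contribution is at most
$$\|X_{S_e}\|\|E_{S_e}P\|_F/n\le\sigma\sqrt{6KL}\,d/n\le\sqrt{6/L}\,R.$$

*Outliers.* Since $\eta\le\zeta/L$ and $\eta\le\eta_0$, their contribution has Frobenius norm at most
$$\|X_{\mathcal O}\|\sqrt{\eta n}\,\rho/n\le4\sigma\zeta\sqrt{LK}+cR/10\le4R/\sqrt L+cR/10 .$$

The operator-norm bounds sum to $6\theta$. The Frobenius bounds sum to at most $(3c/10+7/\sqrt L)R\le cR$. ∎

*Contraction.* By (C1) and (C2), $\|G\|_F\le\|\Delta\|_F$ and $\langle G,\Delta\rangle\ge\mu\|\Delta\|_F^2$. Hence $\|\Delta-\mu G\|_F\le(1-\mu^2/2)R$, and
$$B-\mu\widehat G=(B^*-\mu N_1)+F,\qquad\|F\|_F\le(1-\mu^2/2+\mu c)R\le R .$$
The matrix $\mathcal S_{12\mu\theta}(B^*-\mu N_1)$ has rank at most $r$ and is within $18\mu\theta$ of $B^*$ in operator norm. Soft-thresholding is nonexpansive in Frobenius norm, and $\theta\le cR/\sqrt r$. Therefore
$$\|B^+-B^*\|_F\le\|F\|_F+18\sqrt{2r}\,\mu\theta\le(1-\mu^2/2+27\mu c)R=(1-\mu^2/4)R .$$
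By Weyl's inequality, the $(r+j)$-th singular value of $B-\mu\widehat G$ is at most $6\mu\theta+R/\sqrt j$. It follows that
$$\operatorname{rank}(B^+)\le r+R^2/(6\mu\theta)^2\le650r/\mu^4.$$
Finally $\|B^+-B\|_F\le2R$, so the step is accepted.

*All stages.* Condition (B.5) is equivalent to $R\ge R_*$, where
$$R_*^2=\sigma^2K\max\{64d/(L^4n),\ L^2\zeta^2,\ \zeta\bar\gamma\}.$$
Let $t_*\le T$ be the first $t$ with $R_t<\max(R_*,R_{\min})$. By induction and a union bound, $\|B^{(t_*)}-B^*\|_F\le R_{t_*}$ with probability at least $1-n^{-2}$. The acceptance rule limits all later movement to $\sum_{t\ge t_*}2R_t\le8R_{t_*}/\mu^2$. Truncation to rank $r$ at most doubles the error. Hence
$$\|\widehat B-B^*\|_F^2\lesssim R_*^2+R_{\min}^2.$$
Substituting $K\lesssim rL^4$ gives (8), since $rL^6d^2/n^2$ is dominated by the privacy term. ∎

### B.4 Discussion of the Conditions and Proof of Corollary 4

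*Design.* Suppose the rows of $X$ are independent, centered and sub-Gaussian with constant scale. The net bound in Lemma B.6, with a union bound over $\binom nj\le(en/j)^j$ sets of each size $j$, gives (C1) with probability $1-O(n^{-2})$ after dividing $X$ by a constant.

*Curvature.* Suppose also that $X^\top X\succeq\mu_0nI$ and $p\le\mu_0n/4$. Choose $\eta_1$ with $\eta_1\log(e/\eta_1)\le\mu_0/4$, and let $\eta\le\eta_1/2$. By (C1), deleting any $\eta_1n$ rows leaves a Gram matrix that is at least $\mu_0nI/2$. This gives (C2) for smooth, strongly convex losses.

For multi-label logistic loss, argue one column at a time. Columns of $B$ and $B^*$ have norm at most $3R_0$. Both linear predictors therefore lie in $[-a,a]$, with $a=6R_0/\sqrt{\eta_1}$, on all but $\eta_1n/2$ rows. The sigmoid has slope at least $e^{-a}/4$ there. So (C2) holds with $\mu=\mu_0e^{-a}/8$.

*Proof of Corollary 4.* For i.i.d. sub-Gaussian rows of scale $\sigma_0$ and $m\le d\le n$, the sample second moment is within $C\sigma_0^2\sqrt{d/n}$ of its mean in operator norm with probability $1-2e^{-d}$ (Vershynin, 2018, Chapter 4). Hence
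$$\Gamma-\tfrac12\sigma^2\sqrt{d/n}\,I\preceq E^\top E/n\preceq\Gamma\preceq\sigma^2I .$$
Let $\Pi_S$ project onto the span of the columns of $X$ and the coordinate vectors indexed by $S$. For $S\supseteq\mathcal O$, any $B$ and any unit vector $v$,
$$\sum_{i\notin S}(g_i^\top v)^2=\|(X\Delta-E)_{S^c}v\|^2\ge\|(I-\Pi_S)Ev\|^2\ge\|Ev\|^2-\tfrac12\sigma^2(d+L|S|),$$
where the last step is Lemma B.6. Thus $\gamma=\sqrt{d/n}$ is admissible. Apply (8) together with
$$L^5(\eta+d/n)\sqrt{d/n}\le d/n+L^{10}(\eta+d/n)^2.\qquad∎$$

### B.5 Proof of Theorem 6

**Part (a).** We first use no contamination. Restrict $B^*$ to its first $r$ columns if $p\ge m$, and to its first $r$ rows otherwise. This leaves $d_0=r\max(p,m)$ free entries. Draw them independently with density $a^{-1}\cos^2(\pi t/2a)$ on $[-a,a]$, where $a=\sigma/\sqrt{d_0}$. Each coordinate of this prior has Fisher information $\pi^2/a^2$.

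We may project $\widehat B$ onto the support of the prior, so $\|\widehat B-B^*\|_F\le2\sigma$. Write $y_i=B^{*\top}x_i+\sigma\xi_i$, and set
$$\chi^2=\mathbb E\|\widehat B-B^*\|_F^2/\sigma^2,\qquad T_i=x_i^\top(\widehat B-B^*)\xi_i/\sigma .$$
Given $B^*$, the mean of $\sum_iT_i$ is the divergence of the map $B^*\mapsto\mathbb E[\widehat B\mid B^*]$. Integration by parts against the prior and Cauchy–Schwarz give
$$\mathbb E\sum_iT_i\ge d_0(1-\pi\chi).$$
Cauchy–Schwarz over the free entries also gives $\mathbb E\sum_iT_i\le\chi\sqrt{nd_0}$. So $\chi\gtrsim1\wedge\sqrt{d_0/n}$.

Next define $T_i'$ like $T_i$, but with the estimator run on data in which $y_i$ is resampled. Then $\mathbb ET_i'=0$, and
$$\sum_i\mathbb E|T_i'|\le\sigma^{-1}\sum_i\big(\mathbb E\|(\widehat B-B^*)^\top x_i\|^2\big)^{1/2}\le n\chi .$$
Both $|T_i|$ and $|T_i'|$ are at most $2\|x_i\|\|\xi_i\|$. Condition on $B^*$ and the two datasets, and apply DP to the positive and negative parts. Averaging gives
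$$\mathbb ET_i\le2\epsilon\,\mathbb E|T_i'|+4\delta\|x_i\|\sqrt m .$$
Summing over $i$,
$$d_0(1-\pi\chi)\le2\epsilon n\chi+4\delta n\sqrt{pm}\le2\epsilon n\chi+d_0/2.$$
So $\chi\gtrsim1\wedge d_0/(n\epsilon)$.

Finally, compare $B^*=0$ with the matrix whose only nonzero entry is $B^*_{11}=\sigma\eta/2$. The laws of $y_i$ are within total variation $|x_{i1}|\eta/4$, and $\sum_i|x_{i1}|\le n$. Under a row-wise maximal coupling, the two datasets differ in at most $\eta n$ rows with probability at least $3/4$. An adversary can thus bring the observed laws within total variation $1/4$. Le Cam's two-point bound gives risk $\gtrsim\sigma^2\eta^2$.

**Part (b).** Let $\mathcal N$ be a $(\sigma/n)$-net contained in $\{B:\operatorname{rank}(B)\le r,\ \|B\|_F\le R_0\}$. By the covering bound quoted in Lemma B.6, we may take $\log|\mathcal N|\le rdL$. Define
$$\Psi(B)=\sup_{U\in\mathbb U,\ \rho\ge2\sigma L}\ \frac1{n\rho}\sum_i\operatorname{clip}\big(x_i^\top Ug_i(B);\rho\big).$$
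This score has sensitivity $2/n$. Sampling $\widetilde B\in\mathcal N$ with probability proportional to $e^{-n\epsilon\Psi/4}$ is therefore $(\epsilon,0)$-DP (McSherry & Talwar, 2007). With probability at least $1-n^{-2}$,
$$\Psi(\widetilde B)\le\min_{\mathcal N}\Psi+8rdL/(n\epsilon).$$

Put $\beta=\sigma(\sqrt{2rd/n}+3rd/n+L\eta)$. By (B.4), the set $S=\{i:|x_i^\top Ue_i|>2\sigma L\}$ has $L|S|\le rd$. Together with (B.3), this yields, for every $U\in\mathbb U$,
$$\Big|\sum_{i\notin\mathcal O}x_i^\top Ue_i\Big|+\sum_{i\in S}|x_i^\top Ue_i|\le n\beta .$$
For any $B$, with $h_i$ as in Appendix B.3, we also have $\sum_i|x_i^\top Uh_i|\le n\|B-B^*\|_F$. Clipping is 1-Lipschitz, so the net point nearest $B^*$ has $\Psi\le\beta/(\sigma L)+\eta$.

Now let $R=\|\widetilde B-B^*\|_F>0$, and take $U=(\widetilde B-B^*)/R$ and $\rho=2\sigma L+R/\eta_0$. At most $\eta_0n$ rows have $|x_i^\top Uh_i|>R/\eta_0$. By (B.2), these terms sum in absolute value to at most $cnR/10$. Condition (C2) then gives
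$$\rho\Psi(\widetilde B)\ge\mu R/2-\beta-\eta\rho.$$
Hence
$$\frac{\mu R}2\le\beta+\psi\Big(2\sigma L+\frac R{\eta_0}\Big),\qquad\text{where }\ \psi=\frac\beta{\sigma L}+2\eta+\frac{8rdL}{n\epsilon}.$$
The hypotheses imply $\psi\le3\eta+13/L\le\mu\eta_0/4$. So $R\lesssim\beta+\sigma L\psi$, which is the claim. ∎

### B.6 Technical Lemmas

**Lemma B.5 (Stability of the filter).** *Program (3) has a unique maximizer. If $W$ and $W'$ correspond to adjacent datasets and $\alpha\tau/n\le1/6$, then*
$$D_\alpha\big(\mathcal N(0,W')\,\|\,\mathcal N(0,W)\big)\le4\alpha\tau^2/n^2.$$

*Proof.* Work on $\operatorname{range}(Q)$. The objective is strictly concave and tends to $-\infty$ at the boundary and at infinity. So the maximizer exists, is unique, and satisfies (B.6).

Suppose record 1 differs, and let $\nu_j$ be the eigenvalues of $W^{-1}W'$. Subtracting the two stationarity equations gives
$$\begin{aligned}
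\Upsilon^2&:=\sum_j\frac{(\nu_j-1)^2}{\nu_j}=\langle W^{-1}-W'^{-1},W'-W\rangle\\
&=\frac1n\sum_{i\ge2}(\omega_i'-\omega_i)(t_i'-t_i)+\frac{\omega_1'}n\,g_1'^\top(W'-W)g_1'+\frac{\omega_1}n\,g_1^\top(W-W')g_1 .
\end{aligned}$$
The sum over $i\ge2$ is nonpositive because $f'$ is nonincreasing. Since $\omega_1t_1\le\tau$ and $\omega_1't_1'\le\tau$, the other two terms total at most
$$\frac\tau n\big\{(1-1/\nu_{\max})_++(1-\nu_{\min})_+\big\}\le\frac{2\tau}n\Upsilon .$$
Thus $\Upsilon\le2\tau/n\le1/3$, and every $\nu_j\le2$. With $a_j=\nu_j-1$, it follows that $\sum_ja_j^2\le8\tau^2/n^2$ and $\alpha|a_j|\le1/2$. The divergence equals
$$\sum_j\Big\{-\frac12\log(1+a_j)-\frac{\log(1-(\alpha-1)a_j)}{2(\alpha-1)}\Big\}\le\frac\alpha2\sum_ja_j^2,$$
where we used $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. ∎

*Computation.* On every input, (B.6) implies $(\sigma^2+\lambda)^{-1}I\preceq W\preceq(m+\tau)\lambda^{-1}I$ on $\operatorname{range}(Q)$. On this public convex set the objective has a public Lipschitz bound, because $tf'(t)\le\tau$. The ellipsoid method therefore finds, in polynomial time, a point $\widetilde W$ with objective gap at most $10^{-6}(\tau/n)^2$.

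By concavity of $f$, this gap is at least $\sum_j(\nu_j-1-\log\nu_j)$, where the $\nu_j$ are now the eigenvalues of $W^{-1}\widetilde W$. So $\|W^{-1/2}\widetilde WW^{-1/2}-I\|_F\le0.002\,\tau/n$. Sampling from $\widetilde W$ changes only the numerical constants in Lemma B.5 and in the failure probability of Lemma B.2.

**Lemma B.6 (Noise bounds).** *Under (C1), (C3) and $n\ge d$, with probability $1-O(n^{-2})$, inequalities (B.3) and (B.4) hold, and $\|\Pi_SE\|^2\le\frac12\sigma^2(d+L|S|)$ for all $S$.*

*Proof.* Let $\sigma_0=\sigma/C_0$. For a fixed matrix $F$ with $n$ rows and unit vectors $u,v$, the variable $u^\top F^\top Ev$ has sub-Gaussian scale at most $\sigma_0\|F\|$. A union bound over $1/4$-nets gives, with probability at least $1-2e^{-t}$,
$$\|F^\top E\|\le C\sigma_0\|F\|\sqrt{\operatorname{rank}(F)+m+t}.$$
Apply this to $F=X$ and $F=I$ with $t=4\log n$. Apply it also to the coordinate projector of $S$ and to $\Pi_S$, with $t=(|S|+4)\log n$. There are at most $n^j$ sets of size $j$, so a union bound proves all claims except (B.4).

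For (B.4), fix $S$, a choice of signs and $U\in\mathbb U$. The sum $\sum_{i\in S}\pm x_i^\top Ue_i$ has scale at most $\sigma_0\|X_S\|$. The unit-Frobenius matrices of rank at most $q$ have an $a$-net of size at most $(9/a)^{q(p+m+1)}$ (Candès & Plan, 2011, Lemma 3.1). A difference of two elements of $\mathbb U$ splits into two orthogonal matrices of rank at most $2r$. The supremum over $\mathbb U$ is therefore at most twice the maximum over a $1/4$-net.

A union bound over the net, the signs and $S$ bounds the left side of (B.4) by
$$C\sigma_0\sqrt{(p+L|S|)(rd+L|S|)}\le\sigma(rd+L|S|).\qquad∎$$
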